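\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[margin=2.3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\Dcal}{\mathcal D}
\newcommand{\Acal}{\mathcal A}
\newcommand{\RR}{\mathbb R}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{A Short Proof of Efficient PAC RL in POMDPs\\ with Deterministic Latent Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit reinforcement learning in partially observable Markov decision processes (POMDPs) with deterministic latent transitions, an invertible conditional embedding, a linear optimal $Q$-function and an action gap $\Delta$. Uehara, Sekhari, Lee, Kallus and Sun proved that an exactly optimal policy can be learned in this setting with polynomially many samples and arithmetic operations. We prove their theorem in less than a page. A single loop replaces their recursive search, and its analysis needs only a determinant bound, Hoeffding's inequality and one application of Cauchy--Schwarz. The sample complexity improves from $\Delta^{-5}$ to $\Delta^{-2}$, and from quadratic to linear in the number of actions. A short supplement proves the theorem for their original algorithm as well.
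\end{abstract}

\section{Introduction}

An agent that cannot see the state of its environment faces two obstacles. Planning is PSPACE-hard even when the model is known \cite{PT}, and learning may take a number of episodes exponential in the horizon \cite{JKKL}.

Uehara, Sekhari, Lee, Kallus and Sun \cite{U} found a class of POMDPs, with arbitrarily large state and observation spaces, in which both obstacles disappear. Latent transitions are deterministic, while observations and rewards are random. Their main theorem says that an algorithm called EQDP runs in polynomial time and, with probability $1-\delta$, finds an optimal policy from
\begin{equation}\label{eq:old}
\tilde O\big(H^5A^2d^2\,\Theta^5\Delta^{-5}\ln(1/\delta)\big)
\end{equation}
samples. Here $H$ is the horizon, $A$ the number of actions, $d$ the dimension of the observation feature, $\Theta$ a norm bound and $\Delta$ the gap.

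EQDP obtains its regression targets by recursive search, and much of the proof is devoted to that recursion. Calls are counted through connected components of the search tree. Their values are verified by a nested induction over iterations and levels, and a further induction treats the output. Meanwhile the regression error is split into several terms, because the features are themselves estimates. This leads us to ask: \emph{how much of this machinery does the theorem need?}

Our contribution is a proof that uses none of it. Two observations make this possible. First, a target for $Q^\star$ requires no search. On any trajectory, the gap forces all actions after the \emph{last} uncertain step to be optimal, so the return from that step is an unbiased target. Second, feature noise, reward noise and regularization can be treated as one kind of error, namely a stored pair $(x,y)$ with $y$ slightly different from $\langle\theta^\star,x\rangle$. Correctness then reduces to a single loop invariant. The complete argument is in Section~\ref{sec:analysis}, and Appendix~\ref{app} carries it over to EQDP.

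\begin{table}[t]
\centering
\begin{tabular}{lccl}\toprule
 & Algorithm & Recursive & Samples, up to logarithms\\\midrule
Uehara et al.\ \cite{U} & EQDP & Yes & $H^5A^2d^2\Theta^5/\Delta^5$\\
Theorem~\ref{thm}(a) & Algorithm~\ref{alg} & No & $H^3Ad^2B^2/\Delta^2$\\
Theorem~\ref{thm}(b) & EQDP & Yes & $H^2(H+A)Ad^2B^2/\Delta^2$\\\bottomrule
\end{tabular}
\caption{Guarantees under the same four assumptions, with $B=\max\{\Theta,H\}$.}
\label{tab}
\end{table}

\subsection{Related Works}

Table~\ref{tab} lists the bounds. We know of no earlier proof of the theorem other than that of \cite{U}. Each device we use has a precedent, credited below; what we add is their combination.

\textbf{RL with linear $Q^\star$ in MDPs}\quad Wen and Van Roy \cite{WV} solved the fully deterministic case. Du, Lee, Mahajan and Wang \cite{DLMW} allowed misspecification and noisy rewards under a gap, using a recursion close to that of EQDP. From them we take the coverage test $x^\top\Sigma^{-1}x\le1$ with a small regularizer, the determinant-doubling count, and the use of Cauchy--Schwarz against worst-case label errors.

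\textbf{Learning from the last uncertain step}\quad Treating unknown actions as maximally attractive goes back to R-max \cite{BT}. Li and Littman \cite{LL} reduced RL to regression with an ``I don't know'' answer. Li, Chen, Chi, Gu and Wei \cite{LCCGW} update a level only when the later steps are certain relative to the gap. Closest to our loop is the PAC algorithm of Ke, Zhang and Wang \cite{KZW}, which has the same rule of storing the return from the last uncovered step. Their guarantee assumes observed features and a linear $Q^\pi$ for every policy $\pi$, so it does not apply here.

\textbf{Regression that detects its own uncertainty}\quad Predicting by expressing a query as a combination of past inputs appears in Auer \cite{Auer}. Writing a regularizer as extra data with zero labels is classical, and Walsh, Szita, Diuk and Littman \cite{WSDL} use it in this context.

\section{Preliminaries}

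The model and assumptions are those of \cite{U}.

\subsection{Partially Observable Markov Decision Processes}

There are latent states $\mathcal S$, observations $\mathcal O$ and actions $\Acal$, with $|\Acal|=A$. Every episode begins in the same state $s_0$. At step $h=0,\dots,H-1$, the agent sees $o_h\sim\mathbb O_h(\cdot\mid s_h)$ and chooses $a_h$. It receives a reward $R_h\in[0,1]$, drawn from a distribution that depends on $(h,s_h,a_h)$ and has mean $r_h(s_h,a_h)$. We write $a_{0:h}$ for $(a_0,\dots,a_h)$. Each episode is charged $H$ samples, even if only a prefix of it is used.

\subsection{Hilbert Space Embedding POMDPs}

Let $\phi:\mathcal S\to\RR^{d_s}$ and $\psi:\mathcal O\to\RR^d$ be feature maps, with $\psi$ known and $\|\psi(o)\|\le1$ for all $o$.

\begin{assum}[Conditional embedding]\label{a1}
For each $h$, some matrix $G_h$ of full column rank satisfies $\mathbb E_{o\sim\mathbb O_h(\cdot\mid s)}[\psi(o)]=G_h\phi(s)$ for all $s$.
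\end{assum}

\subsection{Assumptions and function approximation}

\begin{assum}[Deterministic transitions]
There are maps $p_h$ with $s_{h+1}=p_h(s_h,a_h)$.
\end{assum}

Put $V^\star_H=0$, $Q^\star_h(s,a)=r_h(s,a)+V^\star_{h+1}(p_h(s,a))$ and $V^\star_h(s)=\max_aQ^\star_h(s,a)$. An action attaining this maximum is \emph{optimal}. A sequence $a_{0:H-1}$ whose actions are optimal at the states it visits earns $V_0^\star(s_0)$ in expectation, so it is an optimal policy.

\begin{assum}[Linear $Q^\star$]
There are vectors $w^\star_{a;h}$ of norm at most $W$ with $Q^\star_h(s,a)=\langle w^\star_{a;h},\phi(s)\rangle$ for all $h,s,a$.
\end{assum}

\begin{assum}[Gap]\label{a4}
For all $h,s,a$, the difference $V^\star_h(s)-Q^\star_h(s,a)$ is either zero or at least $\Delta>0$.
\end{assum}

Let $\sigma$ be the least singular value of any $G_h$. Set $\Theta=W/\sigma$ and $B=\max\{\Theta,H\}$.

\section{Algorithm for HSE-POMDPs}\label{sec:main}

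The algorithm rests on two ways of writing $Q^\star$ as the mean of something observable. The first is from \cite{U}. Let $G_h^\dagger$ be the Moore--Penrose inverse and put $\theta^\star_{a;h}=(G_h^\dagger)^\top w^\star_{a;h}$. Since $G_h^\dagger G_h=I$ and $\|G_h^\dagger\|\le1/\sigma$,
\begin{equation}\label{eq:obs}
Q^\star_h(s,a)=\mathbb E_{o\sim\mathbb O_h(\cdot\mid s)}\langle\theta^\star_{a;h},\psi(o)\rangle,
\qquad \|\theta^\star_{a;h}\|\le\Theta .
\end{equation}
The second comes from unrolling the definition of $Q^\star$. Along a fixed action sequence,
\begin{equation}\label{eq:ret}
Q^\star_h(s_h,a_h)=\mathbb E[R_h+\dots+R_{H-1}]
\qquad\text{if $a_{h+1},\dots,a_{H-1}$ are optimal.}
\end{equation}
Replaying a sequence reproduces its latent states, so we can draw independent copies of both the observation and the return.

All values of $Q^\star$ lie in $[0,\min\{H,\Theta\}]$. We may therefore assume $\Delta\le\min\{H,\Theta\}$, since otherwise every action is optimal.

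\subsection{Algorithm}

For each pair $(a,h)$ we keep a list $\Dcal_{a;h}$ of entries $(x_i,y_i)\in\RR^d\times\RR$. It starts with the $d$ entries $(\sqrt\lambda\,e_j,0)$, where $e_1,\dots,e_d$ is the standard basis. With $\Sigma=\sum_ix_ix_i^\top$ formed from this list, define
\[
\hat Q_{a;h}(x)=
\begin{cases}
x^\top\Sigma^{-1}\sum_iy_ix_i&\text{if }x^\top\Sigma^{-1}x\le1,\\
+\infty&\text{otherwise.}
\end{cases}
\]
Algorithm~\ref{alg} acts greedily on these estimates and adds one entry per round.

\begin{algorithm}[h]
\caption{Learning from the last uncovered step}\label{alg}
\begin{algorithmic}[1]
\LOOP
\FOR{$h=0,\dots,H-1$}
\STATE Play $a_{0:h-1}$ in $M$ fresh episodes, and let $\hat x_h$ be the average of $\psi(o_h)$.
\STATE Choose $a_h\in\argmax_a\hat Q_{a;h}(\hat x_h)$. Call step $h$ \emph{covered} if this maximum is finite.
\ENDFOR
\STATE If every step is covered, \textbf{return} $a_{0:H-1}$. Otherwise let $h$ be the last uncovered step.
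\STATE Play $a_{0:H-1}$ in $M$ fresh episodes, and let $y$ be the average of $R_h+\dots+R_{H-1}$.
\STATE Append $(\hat x_h,y)$ to $\Dcal_{a_h;h}$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

Given $\delta\in(0,1/2]$, we put $\ell=\lceil\log_2(48dB/\Delta)\rceil$ and choose
\begin{equation}\label{eq:par}
N=4d\ell,\qquad
\zeta=\frac{\Delta}{8\sqrt N},\qquad
\lambda=\frac{\zeta^2}{B^2},\qquad
M=\Big\lceil\frac2\lambda\ln\frac{8H^2A^3N}{\delta}\Big\rceil .
\end{equation}
Here $N$ will bound the length of a list, and $\zeta$ will bound the error of an average. Note that $\lambda\le1$. Also, since $2^{2\ell}\ge\ell\cdot48dB/\Delta=12NB/\Delta$,
\begin{equation}\label{eq:N}
2^{N/d}\ge144N^2B^2/\Delta^2>128N^2B^2/\Delta^2=2N/\lambda .
\end{equation}

\subsection{Analysis}\label{sec:analysis}

Throughout, $\tilde O$ hides polylogarithmic factors in $H,A,d,\Theta,1/\Delta$.

\begin{theorem}[Sample complexity]\label{thm}
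Let Assumptions \ref{a1}--\ref{a4} hold, and take $\lambda,M$ from \eqref{eq:par}. Each of the following algorithms returns an optimal action sequence with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg}, which always stops within $\tilde O\big(H^3Ad^2B^2\Delta^{-2}\ln(1/\delta)\big)$ samples.
\item[(b)] EQDP with threshold $\varepsilon=1$, which always stops within $\tilde O\big(H^2(H+A)Ad^2B^2\Delta^{-2}\ln(1/\delta)\big)$ samples.
\end{enumerate}
\end{theorem}

Both bounds imply \eqref{eq:old}, which carries the implicit normalization $\Theta\ge1$.\footnote{The proof in \cite{U} uses this when it merges the sample sizes for rewards and features. Some normalization is necessary for \eqref{eq:old}: two Bernoulli arms with means $0$ and $\Delta$ have $H=d=1$ and $\Theta=\Delta$, yet it takes $\Omega(1/\Delta)$ samples to see a nonzero reward. Theorem~\ref{thm} itself needs no such condition.} Indeed, $B\le H\Theta$ and $H+A\le2HA$, so both are $\tilde O(H^5A^2d^2(\Theta/\Delta)^2\ln(1/\delta))$, and $\Theta/\Delta\ge1$.

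\begin{corollary}[Computational complexity]\label{cor}
If an arithmetic operation, a comparison and a sample (with its feature) each have unit cost, both algorithms run in time $\mathrm{poly}(H,A,d,\Theta,1/\Delta,\ln(1/\delta))$.
\end{corollary}

We now prove part (a) in full, leaving part (b) and the corollary to Appendix~\ref{app}. We show in turn that the lists stay short, that the averages are accurate, and that covered steps are played optimally.

\medskip
\textbf{First step}\quad
A vector $x$ is appended to a list only when $x^\top\Sigma^{-1}x>1$. This more than doubles the determinant, because $\det(\Sigma+xx^\top)=(1+x^\top\Sigma^{-1}x)\det\Sigma$. Initially $\det\Sigma=\lambda^d$, and all stored vectors have norm at most $1$. A list that reached length $N$ would therefore satisfy
\[
2^{N-d}\lambda^d\le\det\Sigma\le N^d,
\]
contradicting \eqref{eq:N}. So in every run, all lists have fewer than $N$ entries and there are at most $HAN$ rounds. A round uses at most $(H+1)M$ episodes. The total is at most $H^2(H+1)ANM$ samples, which is the stated bound.

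\medskip
\textbf{Second step}\quad
Consider, in every round, the $HA$ numbers $\langle\theta^\star_{a;h},\hat x_h\rangle$ and the label $y$. Conditionally on the history before its episodes are drawn, each is an average of $M$ independent variables in $[-B,B]$. By Hoeffding's inequality \cite{Hoef}, it differs from its conditional mean by more than $\zeta$ with probability at most
\begin{equation}\label{eq:hoef}
2\exp\big(-M\zeta^2/(2B^2)\big)\le\delta/(4H^2A^3N).
\end{equation}
There are at most $HAN(HA+1)\le2H^2A^2N$ such averages, so with probability at least $1-\delta$ all are within $\zeta$ of their conditional means. We work on this event. In particular, by \eqref{eq:obs},
\begin{equation}\label{eq:feat}
|\langle\theta^\star_{a;h},\hat x_h\rangle-Q^\star_h(s_h,a)|\le\zeta
\qquad\text{for all $a$ and $h$, in every round.}
\end{equation}

\medskip
\textbf{Third step}\quad
We claim that at all times
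\begin{equation}\label{eq:inv}
|y_i-\langle\theta^\star_{a;h},x_i\rangle|\le2\zeta
\qquad\text{for every entry $(x_i,y_i)$ of every list $\Dcal_{a;h}$.}
\end{equation}
The initial entries satisfy this because $\sqrt\lambda\,\Theta\le\zeta$. Suppose it holds at the start of a round. Whenever $\hat Q_{a;h}(\hat x_h)$ is finite, the coefficients $c_i=x_i^\top\Sigma^{-1}\hat x_h$ satisfy
\[
\sum_ic_ix_i=\hat x_h,\qquad
\sum_ic_iy_i=\hat Q_{a;h}(\hat x_h),\qquad
\sum_ic_i^2=\hat x_h^\top\Sigma^{-1}\hat x_h\le1 .
\]
Hence \eqref{eq:feat}, \eqref{eq:inv} and Cauchy--Schwarz give
\begin{equation}\label{eq:pred}
|\hat Q_{a;h}(\hat x_h)-Q^\star_h(s_h,a)|
\le\Big|\sum_ic_i\big(y_i-\langle\theta^\star_{a;h},x_i\rangle\big)\Big|+\zeta
\le2\zeta\sqrt N+\zeta<\frac\Delta2 .
\end{equation}
At a covered step all $A$ estimates are finite. The greedy action thus loses less than $\Delta$, and by the gap assumption it is optimal.

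If every step is covered, the returned sequence is therefore optimal. Otherwise, all actions after the last uncovered step $h$ are optimal, and \eqref{eq:ret} shows that $y$ has conditional mean $Q^\star_h(s_h,a_h)$. Both $y$ and $\langle\theta^\star_{a_h;h},\hat x_h\rangle$ are within $\zeta$ of this number, so the new entry satisfies \eqref{eq:inv}. This proves the claim, and with it part (a). \qed

\begin{remark}[Comparison to \cite{U,DLMW,KZW}]
The argument above has no call tree, no induction over levels and no estimate of $V^\star$, all of which are central in \cite{U}. The shortest related proof we know is the linear case of \cite{DLMW}, for observed states. It also uses recursion, with a two-part induction over levels. It bounds the regularization bias and the label error separately through an auxiliary matrix lemma, and leaves noisy rewards to a later section. Here \eqref{eq:inv} absorbs all these errors at once. The analysis of \cite{KZW} uses policy freezing, self-normalized concentration and the performance difference lemma. We need none of these, because the gap makes every label an estimate of the same function $Q^\star$.
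\end{remark}

\subsection{Examples}

\begin{example}[Undercomplete tabular POMDPs]
Take $S$ states, $O\ge S$ observations and one-hot features, so that $G_h$ is the emission matrix, assumed to have full column rank. Then $d=O$ and $\sigma\le1$, and we may take $W=H\sqrt S$, so $B=H\sqrt S/\sigma$. Algorithm~\ref{alg} uses $\tilde O(H^5SAO^2(\sigma\Delta)^{-2}\ln(1/\delta))$ samples. The corresponding bound in \cite{U} is $\tilde O(H^{10}S^{5/2}A^2O^2(\sigma\Delta)^{-5}\ln(1/\delta))$.
\end{example}

\section{Summary}

The theorem of Uehara et al.\ follows from one loop invariant: every stored pair nearly satisfies the linear equation for $Q^\star$. Storing the return from the last uncovered step preserves this invariant, and determinant doubling limits how often that can happen.

\appendix
\section{Remaining Proofs of Section~\ref{sec:main}}\label{app}

\subsection{Proof of Theorem~\ref{thm}(b)}

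We first restate EQDP. Its regularized covariance matrix is our $\Sigma$, and its ridge prediction is $x^\top\Sigma^{-1}\sum_iy_ix_i$. With $\varepsilon=1$, its coverage test is ours. A \emph{batch} is a set of $M$ fresh episodes, used for one feature average $\hat x_h$ or one reward average $\hat r_h(s_h,a)$.

To \emph{evaluate} an action $a$ after the prefix $a_{0:h-1}$ means to compute
\[
y_a=\hat r_h(s_h,a)+\hat V_{h+1}(a_{0:h-1},a),
\]
with the convention $\hat V_H=0$. To \emph{expand} the prefix means to evaluate each $a$ in turn and append $(\hat x_h,y_a)$ to $\Dcal_{a;h}$.
\begin{itemize}
\item The subroutine $\hat V_{H-1}$ evaluates every action and returns $\max_ay_a$.
\item For $h<H-1$, the subroutine $\hat V_h$ draws $\hat x_h$. If this is covered, it evaluates the greedy action $a$ and returns $y_a$. Otherwise it expands the prefix and returns $\max_ay_a$.
\item The main loop draws $\hat x_0,\dots,\hat x_{H-1}$ along the path that is greedy for the ridge predictions. If all are covered, it returns the path. Otherwise it expands at the first uncovered step and starts again.
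\end{itemize}
An expansion consults only deeper levels. Hence the $A$ lists of a level hold the same vectors whenever coverage is tested there, and every appended vector is uncovered for the list that receives it.

\medskip
\textbf{First step}\quad
The determinant argument applies unchanged, so the appends divide the run into at most $HAN$ intervals. Once a call returns, values pass upward without sampling to the nearest unfinished expansion, which appends. An interval therefore contains at most one pass of the main loop and one descent through the levels. The pass uses $H$ batches. The descent uses at most two per level, or $A$ at the last level. In total there are at most $HAN(3H+A)$ batches of $MH$ samples each, which is the stated bound.

\medskip
\textbf{Second step}\quad
Apply \eqref{eq:hoef} to the numbers $\langle\theta^\star_{a;h},\hat x_h\rangle$ and $H\hat r_h(s_h,a)$. There are at most $A$ per batch, hence at most $4H^2A^3N$ in all. With probability at least $1-\delta$, every $\hat x_h$ satisfies \eqref{eq:feat} and every reward average has error at most $\zeta/H$.

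\medskip
\textbf{Third step}\quad
We show by induction along the run that \eqref{eq:inv} holds and that every completed call $\hat V_h$ is within $(H-h)\zeta/H$ of $V^\star_h(s_h)$. This is true of the initial lists and of $\hat V_H$. If it holds so far, then each newly computed $y_a$ at level $h$ is within $(H-h)\zeta/H\le\zeta$ of $Q^\star_h(s_h,a)$. By \eqref{eq:feat}, appending $(\hat x_h,y_a)$ preserves \eqref{eq:inv}.

A call returns the maximum of $y_a$ over either all actions or the single greedy action at a covered step. By \eqref{eq:pred}, both sets contain an optimal action, so the returned value has the required accuracy. This completes the induction. The output path is covered at every step, so \eqref{eq:pred} also shows that it is optimal. \qed

\subsection{Proof of Corollary~\ref{cor}}

Keep $\Sigma$ and $\sum_iy_ix_i$ as running sums, starting from $\lambda I$ and $0$. Averaging costs $O(d)$ operations per sample, and an append costs $O(d^2)$. Each batch leads to at most $A$ predictions and coverage tests, which cost $O(d^3)$ each by Gaussian elimination. The numbers of samples, appends and batches were bounded by polynomials above. \qed

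\end{document}
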